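# Unconfused Structured Linear Classifiers: Learning to Label Sequences, Trees and Grids from Noisy Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear classifiers that label the $n$ sites of a graph, such as Viterbi taggers and graph-cut segmenters. Each training label is corrupted independently according to a fixed, known, invertible confusion matrix. As a multiclass problem, this has exponentially many classes, an exponentially ill-conditioned confusion matrix, and possibly an exponentially small margin. We show that the noise can nevertheless be removed *exactly*. Our algorithm is trained on noisy examples only, runs in polynomial time, and restores all $n$ labels of a fresh noisy example with high probability. It works under every input distribution, needs no inference oracle, and depends on the margin only through its logarithm. It covers every invertible confusion matrix on sequences, on graphs of bounded degree and treewidth, and on grids of any fixed dimension. Below a constant noise rate it covers all bounded-degree graphs. These classifiers are therefore learnable under noise whenever inference is tractable, which extends the theorem of Blum, Frieze, Kannan and Vempala from halfspaces to structured prediction. On complete graphs, in contrast, we prove an exponential statistical query lower bound at every constant noise rate.

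## 1. Introduction

**Context.** Let $G=(V,E)$ be a graph with $n$ sites and let $\mathcal Q=\{1,\dots,Q\}$. A *structured linear classifier* maps an input $x$ to the labelling
$$f_{\mathbf w}(x)\in\operatorname*{argmax}_{z\in\mathcal Q^V}\ \langle \mathbf w,\Phi(x,z)\rangle ,$$
where $\Phi$ is a sum of local features. With clean data, these classifiers can be learned in polynomial time by linear programming whenever the maximization is tractable. We ask whether this remains true when each site label passes through a confusion matrix $C$.

For a single binary label, the answer came in two stages. Bylander (1994) fed the Perceptron with averages of noisy examples and obtained a running time polynomial in $1/\theta$, where $\theta$ is the margin. Blum et al. (1996) replaced $1/\theta$ by the bit length of the data. This step is what makes the result distribution-free, since margins can be exponentially small. Louche and Ralaivola (2013) extended the first stage to $Q$ classes by applying $C^{-1}$ to the averages. Invertibility cannot simply be dropped: Diakonikolas et al. (2025) prove statistical query hardness for a singular matrix with three classes.

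Neither stage settles the structured case. If labellings are treated as classes, the confusion matrix is $C^{\otimes n}$, whose inverse is exponentially large. One can instead correct each local feature separately inside the structured Perceptron (Collins, 2002), but this costs $\mathrm{poly}(1/\theta)$. The methods that avoid this cost rescale the space and normalize each mistake vector $\Phi(x,t)-\Phi(x,f_{\mathbf w}(x))$, where $t$ is the true labelling. The normalized vector depends nonlinearly on all $n$ true labels, so $(C^{-1})^{\otimes n}$ reappears.

Noisy structured labels have been studied empirically (Abid and Zou, 2020) and through generalization and consistency guarantees (Vishwakarma et al., 2022; Cheng and Duchi, 2025). Globerson et al. (2014) recover a grid labelling approximately from noisy site and edge observations, with no classifier to learn. To our knowledge, no distribution-free polynomial-time learner under label flips was known without a large margin, even for binary sequences.

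**Example 1.** A corpus is tagged by an annotator who flips each binary tag independently with probability $0.45$. Almost every long sentence contains many errors, and no clean sentence is available. If the true tags come from some Viterbi tagger, our algorithm uses the noisy corpus to restore whole sentences without a single error, and then learns the tagger. The restoration also works for pixel labels of images, where computing $f_{\mathbf w}$ may be NP-hard.

**Contributions.** Theorem 1 gives a polynomial-time algorithm that turns noisy labellings into clean ones, and hence a noise-tolerant learner. The main idea is that *a classifier which is correct only on sets of $O(\log n)$ sites defines an error-correcting code that contains the true labelling*. Such a classifier can be learned by inverting only $O(\log n)$ copies of $C$, and we show how to decode the resulting code efficiently. Theorem 2 shows that some restriction on the graph is necessary.

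Several ingredients are borrowed. The averaged updates come from the papers above. The rescaling follows Dunagan and Vempala (2008), in the multi-rank form of Hoberg and Rothvoss (2017) and Dadush et al. (2020). Training against local changes of a clean labelling appears in Sontag et al. (2010) and Samdani and Roth (2012). Our decoders use the error-event counting of convolutional codes (Viterbi, 1967), cluster counting for sparse codes (Kovalev and Pryadko, 2013), and local consistency games (Kolaitis and Vardi, 2000).

**Organization of the paper.** Section 2 defines the model. Section 3 presents and analyzes the algorithm. Section 4 states the lower bound, which is proved in Appendix A.

## 2. Setting and Problem

### 2.1 Noisy Labellings with Underlying Linear Concept

The feature map is known and has the form
$$\Phi(x,z)=\sum_{K}\phi_K(x,z_K)\in\mathbb R^d,\qquad \|\Phi(x,z)\|\le 1/2,$$
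where $K$ ranges over cliques of $G$, for instance sites and edges. Each $\phi_K$ is computable in polynomial time and may depend on all of $x$. Inputs follow an arbitrary unknown distribution $\mathcal D$.

**Assumption 1 (Linear separability).** There are a unit vector $\mathbf w^*$ and $\theta\in(0,1]$ such that, almost surely, the true labelling $t(X)\in\mathcal Q^V$ satisfies
$$\langle \mathbf w^*,\Phi(X,t(X))-\Phi(X,z)\rangle\ge\theta\qquad\text{for all }z\ne t(X).$$

Our bounds are polynomial in $\log(1/\theta)$. If the features are $B$-bit integers up to a common scale, Cramer's rule shows that every strictly separable concept has $\log(1/\theta)\le\mathrm{poly}(d,B)$.

The learner sees independent pairs $(X,Y)$. Given $X$, the labels $Y_u$ are independent, with
$$\mathbb P(Y_u=p\mid X)=C_{p,\,t_u(X)} .$$
The matrix $C$ is known and invertible. Let $\kappa\ge1$ bound the entries of $C^{-1}$ in absolute value. Since the columns of $C$ are distinct, we can fix $\beta\in(0,1)$ with $\sum_p\sqrt{C_{pq}C_{pq'}}\le\beta$ for all $q\ne q'$.

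The *likelihood* of $z$ on $W\subseteq V$ is $L_W(z)=\prod_{u\in W}C_{Y_u,z_u}$. Fix $x$, and fix a labelling $z$ that disagrees with $t=t(x)$ at $s$ sites of $W$. Markov's inequality applied to $\sqrt{L_W(z)/L_W(t)}$ gives
$$\mathbb P\big(L_W(z)\ge L_W(t)\big)\le\beta^{s}.\tag{1}$$

### 2.2 Problem: Restoring the Labels and Learning the Classifier

We have two goals. The first is a *decoder* that computes $t(X)$ from $(X,Y)$. The second is a vector $\mathbf w$ with small risk
$$R(\mathbf w)=\mathbb P\big(f_{\mathbf w}(X)\ne t(X)\big).$$
In both cases, one wrong site counts as a failure.

**Assumption 2 (Graph).** One of the following holds.

- **(a)** $G$ has bounded degree and bounded treewidth.
- **(b)** $V$ is a given subset of $\mathbb Z^D$, for a fixed $D$, and the edges have bounded length.
- **(c)** $G$ has degree at most a fixed $\Delta$, and $1-C_{qq}\le p_\Delta:=(4e\Delta)^{-2}$ for all $q$.

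Cases (a) and (b) put no restriction on the noise beyond invertibility. We treat $Q$, $C$ and the bounds in Assumption 2 as constants, and the degrees of our polynomials depend on them. Running times count arithmetic operations, including square roots.

We will sometimes *merge* sites. Partition $V$ into bags of bounded size, and join two bags when an edge runs between them. This gives an instance of the same problem on the graph of bags, in which a bag of $k$ sites has alphabet $\mathcal Q^k$ and confusion matrix $C^{\otimes k}$. All proofs below allow each site to take its matrix from a fixed finite list. We keep writing $Q,\kappa,\beta$ for the worst constants in that list.

For $S\subseteq V$, let $\partial S$ be the set of neighbours of $S$ outside $S$, and let $\bar S=S\cup\partial S$. We use the standard bound that, in a graph of degree at most $\Delta$, each site lies in at most $(e\Delta)^j$ connected sets of size $j$.

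## 3. URSA: Unconfused Rescaled Structured Algorithm

### 3.1 Main Result and High Level Justification

**Theorem 1.** *Under Assumptions 1 and 2, there is an algorithm that uses only noisy examples and has the following guarantees with probability at least $1-\delta$.*

1. *It outputs a decoder with $\mathbb P\big(\mathrm{Dec}(X,Y)\ne t(X)\big)\le\varepsilon$.*
2. *Given an oracle for $f_{\mathbf w}(x)$, it also outputs a vector $\mathbf w$ with $R(\mathbf w)\le\varepsilon$.*

*The sample size, the training time and the decoding time are polynomial in $n$, $d$, $1/\varepsilon$, $\log(1/\theta)$ and $\log(1/\delta)$.*

The algorithm rests on the following notion.

**Definition 1.** Fix $x$ and $\mathbf w$. A labelling $z$ is *stable on $S$* if every change of $z$ inside $S$ strictly lowers the score $\langle\mathbf w,\Phi(x,z)\rangle$. It is *$\ell$-stable* if it is stable on every connected set of at most $\ell$ sites.

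Every clique that meets $S$ lies in $\bar S$. Stability on $S$ therefore depends only on $z_{\bar S}$, and it makes sense for partial labellings defined on $\bar S$.

> **Algorithm 1: URSA**
>
> 1. Choose $\ell$ logarithmic in $nd/\varepsilon$.
> 2. Run the rescaled Perceptron of Section 3.2 on local mistakes, corrected with $C^{-1}$. This gives $\mathbf w_0$ under which $t(X)$ is $\ell$-stable with high probability.
> 3. Define $\mathrm{Dec}(x,y)$ by decoding $y$ with respect to the $\ell$-stable labellings of $x$ under $\mathbf w_0$ (Sections 3.4–3.6).
> 4. Run the rescaled Perceptron again, now on the global mistakes $\Phi(X,\mathrm{Dec}(X,Y))-\Phi(X,f_{\mathbf w}(X))$.

The vector $\mathbf w_0$ may be a useless predictor, since $f_{\mathbf w_0}(x)$ can be wrong at every site. Its value comes from the next lemma.

**Lemma 1.** *Let $F$ be a connected component of the set on which two labellings $z,z'$ disagree, and suppose both are defined on $\bar F$. Then they are not both stable on $F$.*

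*Proof.* They agree on $\partial F$. Overwriting $z$ by $z'$ on $F$, and overwriting $z'$ by $z$ on $F$, therefore change the score by opposite amounts. These cannot both be negative. ∎

Distinct $\ell$-stable labellings thus differ at more than $\ell$ sites. They form a code, which depends on $x$ and contains the true labelling. Large distance suffices against weak noise. Against strong noise, we also show that few codewords lie at any given distance from the truth.

### 3.2 Averaged Mistakes Suffice without a Large Margin

Call $(\xi_{\mathbf w})_{\mathbf w\in\mathbb R^d}$ a *mistake family* if each $\xi_{\mathbf w}$ is a random vector of norm at most $1$ that is either zero or satisfies
$$\langle\mathbf w^*,\xi_{\mathbf w}\rangle\ge\theta\quad\text{and}\quad\langle\mathbf w,\xi_{\mathbf w}\rangle\le0 .$$
We will only be able to estimate averages of these vectors, so we need a rescaled Perceptron that uses nothing else.

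**Proposition 1.** *Let $\tau\in(0,1)$. Suppose that $\mathbb E\,\psi(\xi_{\mathbf w})$ can be obtained within $\alpha=\tau/(30d^2)$ for any $\mathbf w$ and any efficiently computable $\psi:\mathbb R^d\to[-1,1]$. Then $\mathrm{poly}(d)\log(2/\theta)$ such estimates and operations suffice to find $\mathbf w$ with $\mathbb P(\xi_{\mathbf w}\ne0)\le\tau$.*

*Proof.* Put $\gamma=1/(10d)$ and $T=\gamma^{-2}$. Maintain an invertible matrix $B$, initially $I$. A *phase* starts from $\mathbf a_0=0$ and performs the following steps for $i=0,\dots,T-1$.

- Set $\mathbf w=B^\top\mathbf a_i$ and estimate $\mathbb P(\xi_{\mathbf w}\ne0)$. If the estimate is at most $3\tau/4$, output $\mathbf w$.
- Otherwise, with $\nu=B\xi_{\mathbf w}/\|B\xi_{\mathbf w}\|$, compute estimates $\widehat{\mathbf m}_i$ and $\widehat M_i=\widehat M_i^\top$ of
$$\mathbf m_i=\mathbb E[\nu\mid\xi_{\mathbf w}\ne0],\qquad M_i=\mathbb E[\nu\nu^\top\mid\xi_{\mathbf w}\ne0].$$
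- Set $\mathbf a_{i+1}=\mathbf a_i+\widehat{\mathbf m}_i$.

At the end of the phase, compute a Cholesky factorization $(1+\gamma)I+\frac1T\sum_i\widehat M_i=HH^\top$ and replace $B$ by $H^{-1}B$.

Any output meets the requirement, so it remains to bound the number of phases. Each conditional expectation is estimated as a ratio, with error at most $2\alpha/(3\tau/4)\le\gamma/d$ per entry. Hence $\widehat{\mathbf m}_i$ and $\widehat M_i$ are accurate to $\gamma$ in Euclidean and operator norm.

Since $\langle\mathbf a_i,\mathbf m_i\rangle\le0$, we have $\|\mathbf a_{i+1}\|\le\sqrt{\|\mathbf a_i\|^2+1}+\gamma$. Induction gives $\|\mathbf a_T\|\le\sqrt T+\gamma T$. The average $\mathbf m$ of the $\mathbf m_i$ therefore has norm at most $3\gamma$. The average $M$ of the $M_i$ is positive semidefinite with trace $1$, and
$$I+M\preceq HH^\top\preceq(1+2\gamma)I+M .$$
In particular, $\det(HH^\top)\ge2$.

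Let $\mathcal K$ be the ball of radius $\theta$ around $\mathbf w^*$, and let $\mathbf c\in B^{-\top}\mathcal K$. Every point of $\mathcal K$ has nonnegative inner product with every mistake vector, so $0\le\langle\mathbf c,\nu\rangle\le\|\mathbf c\|$. It follows that
$$\mathbf c^\top M\mathbf c\le\|\mathbf c\|\,\langle\mathbf c,\mathbf m\rangle\le3\gamma\|\mathbf c\|^2 .$$
The update replaces $\mathbf c$ by $H^\top\mathbf c$, whose squared norm is at most $(1+5\gamma)\|\mathbf c\|^2$.

After $j$ complete phases, $B^{-\top}\mathcal K$ thus lies in a ball of radius $2(1+5\gamma)^{j/2}$, while its volume has grown by a factor of at least $2^{j/2}$. Comparing volumes,
$$2^{j/2}\theta^d\le2^d(1+5\gamma)^{jd/2}\le2^de^{j/4}.$$
Since $2>\sqrt e$, we get $j=O(d\log(2/\theta))$. ∎

### 3.3 The True Labelling is Probably Stable

**Proposition 2.** *On a graph of bounded degree, one can find from noisy examples, with probability at least $1-\delta$, a vector $\mathbf w_0$ under which*
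$$\mathbb P\big(t(X)\text{ is not }\ell\text{-stable}\big)\le\varepsilon .$$
*The time required is $2^{O(\ell)}\,\mathrm{poly}(n,d,1/\varepsilon,\log(1/\theta),\log(1/\delta))$.*

*Proof.* A *move* is a connected set $S$ of at most $\ell$ sites together with a labelling $a$ of $S$. The number of moves is $J\le n2^{O(\ell)}$. Draw a move uniformly at random, and let $t'$ be $t(X)$ overwritten by $a$ on $S$. Let $\xi_{\mathbf w}=\Phi(X,t(X))-\Phi(X,t')$ if this vector has nonpositive inner product with $\mathbf w$, and let $\xi_{\mathbf w}=0$ otherwise.

By Assumption 1, this is a mistake family. If $t(X)$ is not $\ell$-stable, at least one move gives $\xi_{\mathbf w}\ne0$. It is therefore enough to apply Proposition 1 with $\tau=\varepsilon/J$.

The vector $\xi_{\mathbf w}$ depends on the true labels only through their values on $\bar S$. Write $\xi_{\mathbf w}(c)$ for the vector obtained when these values are $c$. We have $\mathbb E[(C^{-1})_{q,Y_u}\mid X]=\mathbf 1\{t_u(X)=q\}$, and the noise is independent across sites. Hence
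$$\sum_{c\in\mathcal Q^{\bar S}}\psi\big(\xi_{\mathbf w}(c)\big)\prod_{u\in\bar S}(C^{-1})_{c_u,Y_u}$$
is an unbiased estimate of $\mathbb E\,\psi(\xi_{\mathbf w})$. It has $2^{O(\ell)}$ terms and absolute value at most $(Q\kappa)^{|\bar S|}=2^{O(\ell)}$. Hoeffding's inequality, with fresh examples for each estimate, completes the proof. ∎

In the next three subsections, $x$ and $\mathbf w_0$ are fixed and $t=t(x)$ is $\ell$-stable. Probabilities refer to the noise only.

### 3.4 Decoding on Trees

**Proposition 3.** *Let $G$ be a forest of bounded degree, and let $\ell\ge18\ln(nQ+1)/\ln(1/\beta)$. There is a decoder running in time $2^{O(\ell)}\mathrm{poly}(n,d)$ that returns $t$ except with probability $n\beta^{\ell/2}/(1-\sqrt\beta)$.*

*Proof.* Root each tree, and let $T_v$ be the subtree at $v$. Call a labelling of $T_v$ *$q$-admissible* if, when the parent of $v$ has label $q$, it is stable on all connected subsets of $T_v$ with at most $\ell$ sites. For a root, $q$ is a dummy value.

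**The decoder.** Compute labellings $g_v(q)$ of $T_v$ from the leaves upward. For each label $p$, form the candidate that has $p$ at $v$ and $g_{v'}(p)$ on the subtree of each child $v'$, provided these are all defined. Let $g_v(q)$ be the most likely $q$-admissible candidate, and leave it undefined if there is none. Output the labellings obtained at the roots.

**A sufficient event.** Let $q_v$ be the true label of the parent of $v$. Let $\mathcal Z_v$ be the set of $q_v$-admissible labellings of $T_v$ whose set of disagreements with $t$ is connected and contains $v$. This family does not depend on the noise. Suppose that
$$L_{T_v}(z)<L_{T_v}(t)\qquad\text{for all }v\text{ and all }z\in\mathcal Z_v.\tag{2}$$

We show by induction that $g_v(q_v)=t_{T_v}$. The candidate with $p=t_v$ is the truth, and it is admissible. Consider a candidate with $p\ne t_v$. By the induction hypothesis, wherever it has the true label at a site, it is correct on the whole subtree below that site. Its disagreement set is therefore connected and contains $v$. So it is either inadmissible or a member of $\mathcal Z_v$, and by (2) it is not chosen.

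**Counting.** Let $z\in\mathcal Z_v$ have disagreement set $F$ of size $s$. Lemma 1 gives $s>\ell$. Repeatedly mark a lowest site of $F$ whose remaining subtree in $F$ has more than $\ell/4$ sites, and delete that subtree. This marks at most $4s/\ell$ sites. Let $A$ consist of the marked sites, their pairwise lowest common ancestors, and $v$. Then $A\subseteq F$, the components of $F\setminus A$ have at most $\ell/4$ sites each, and
$$|A|\le8s/\ell+1\le9s/\ell .$$

Since $A$ is closed under lowest common ancestors, each component $K$ of $T_v\setminus A$ is joined to $A$ by at most two edges. Since $F$ is connected, each component of $F\cap K$ is attached to $A$ by one of these edges. Thus $|F\cap K|\le\ell/2$.

Suppose two members of $\mathcal Z_v$ yield the same set $A$ and the same labels on $A$. They then disagree at no more than $\ell$ sites in each $K$, so they are equal by Lemma 1. The number of members with $s$ disagreements is therefore at most
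$$(nQ+1)^{9s/\ell}\le\beta^{-s/2}.$$
By (1), event (2) fails with probability at most $n\sum_{s>\ell}\beta^{s/2}$. ∎

### 3.5 Decoding Sparse Errors on Any Bounded-Degree Graph

Dynamic programming is not available on general graphs. We instead test a proposed label by asking whether it can be extended consistently in every direction.

**Proposition 4.** *Let $G$ have degree at most $\Delta$. Let $z^0$ be a random labelling such that, for every $U\subseteq V$,*
$$\mathbb P\big(z^0_u\ne t_u\text{ for all }u\in U\big)\le p_\Delta^{|U|}.\tag{3}$$
*There is a decoder running in time $2^{O(\ell)}\mathrm{poly}(n,d)$ that maps $z^0$ to $t$ except with probability $n2^{-\ell}$.*

*Proof.* Put $m=(\Delta+1)\ell$. A *position* $(U,c)$ is a nonempty connected set $U$ of at most $m$ sites together with a labelling $c$ of $U$. It is *legal* if both conditions below hold:

1. On each connected subset of $U$ with exactly $\ell$ sites, $c$ differs from $z^0$ at fewer than $\ell/2$ sites.
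2. The labelling $c$ is stable on each connected $S$ with $|S|\le\ell$ and $\bar S\subseteq U$.

A legal position is *viable* if $|U|=m$, or if for every $u\in\partial U$ some extension of $c$ to $U\cup\{u\}$ is viable. There are $n2^{O(\ell)}$ positions, and we compute viability in decreasing order of $|U|$. At each site $v$, the decoder outputs a label $q$ such that $(\{v\},q)$ is viable.

By (3), the probability that some connected set of $\ell$ sites contains at least $\ell/2$ errors of $z^0$ is at most
$$n(e\Delta)^\ell\,2^\ell\,p_\Delta^{\ell/2}=n2^{-\ell}.$$
Assume that there is no such set. Every position $(U,t_U)$ is then legal, and hence viable by downward induction.

Suppose that $(\{v\},q)$ is viable for some $q\ne t_v$. We grow a viable position $(U,c)$ from it. Let $F$ be the component of $v$ in $\{u\in U:c_u\ne t_u\}$. While $|F|<\ell$ and $F$ has a neighbour outside $U$, add that neighbour with a label that keeps the position viable. This is always possible, because $U\subseteq\bar F$ throughout, so that $|U|<m$ whenever $|F|<\ell$.

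The process ends in one of two ways.

- If $|F|\ge\ell$, take a connected subset of $F$ with $\ell$ sites. At each of them, $c$ or $t$ differs from $z^0$. One of the two therefore violates condition 1.
- Otherwise $|F|<\ell$ and $\bar F\subseteq U$. Both $c$ and $t$ are then stable on $F$, contrary to Lemma 1.

So $t_v$ is the only viable label at $v$. ∎

### 3.6 Decoding on Grids

On a grid, any invertible noise can first be reduced to the sparse errors of Proposition 4. After merging cubes of bounded side, we may assume that edges join sites at $\ell_\infty$-distance $1$.

For an integer $b$, divide $\mathbb Z^D$ into cubes of side $b^2$, called *cells*. Merging the sites of each cell gives the *cell graph*, whose degree is at most $\Delta=3^D$ for every $b$.

**Proposition 5.** *There is a constant $b$ with the following property. If $t$ is $5^D$-stable on the cell graph, then one can compute from $Y$, in polynomial time, a labelling $z^0$ of the cell graph that satisfies (3) with $\Delta=3^D$.*

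*Proof.* Fix a cell. For $0\le j\le b$, let $W_j$ be the set of sites within $\ell_\infty$-distance $b^2+jb$ of it. The window $W_b$ lies in a block of $5^D$ cells and has at most $N=(5b^2)^D$ sites.

A *candidate* is a labelling of $W_b$ that is stable on every connected $S$ with $\bar S\subseteq W_b$. The truth is a candidate, because each such $S$ lies in a connected set of at most $5^D$ cells.

For two candidates $z$ and $z'$, let $s_j$ be their number of disagreements in $W_j$. Say that $z'$ *beats* $z$ if, for some $j<b$,
$$s_j\ge b^2,\qquad s_{j+1}\le2s_j,\qquad L_{W_j}(z')\ge L_{W_j}(z).$$
On the cell, let $z^0$ copy an unbeaten candidate, or be arbitrary if there is none. This is a search of constant size.

**If the truth is unbeaten, the cell is correct.** Let $z$ be a candidate that disagrees with $t$ at a site of the cell. By Lemma 1, the disagreement component of that site is not contained in $W_0$. Hence $s_0\ge b^2$. Take $b$ large enough that $2^b>N$. Then $s_{j+1}\le2s_j$ for some $j<b$. Since $z$ does not beat $t$, we have $L_{W_j}(t)>L_{W_j}(z)$, so $t$ beats $z$.

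**The truth is rarely beaten.** Fix $j<b$ and $s\ge b^2$. Consider the candidates that have $s$ disagreements with $t$ in $W_j$ and at most $2s$ in $W_{j+1}$. We count their restrictions to $W_j$.

For $0\le r<b$, let $A_r$ be the set of sites with some coordinate congruent to $r$ modulo $b$. Each site belongs to at most $D$ of these sets. So for each such candidate there is an $r$ for which it has at most $2Ds/b$ disagreements in $A_r\cap W_{j+1}$.

Every component $S$ of $V\setminus A_r$ lies in a cube of side $b-1$. If $S$ meets $W_j$, then $\bar S\subseteq W_{j+1}$ and $\partial S\subseteq A_r$. By stability, the labels on $\partial S$ determine those on $S$. The restriction to $W_j$ is therefore determined by $r$ and the list of disagreements in $A_r\cap W_{j+1}$. This leaves at most $b(NQ+1)^{2Ds/b}$ possibilities.

As $N$ is polynomial in $b$, we have $(NQ+1)^{2D/b}\le\beta^{-1/2}$ for large $b$. By (1), the truth is beaten with probability at most
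$$\pi_b=b^2\sum_{s\ge b^2}\beta^{s/2},$$
which tends to $0$ as $b$ grows.

**Independence.** The event that the truth is beaten depends only on the noise in $W_b$. Distinct cells whose indices agree modulo $5$ in every coordinate have disjoint windows. Any set $U$ of cells contains at least $|U|/5^D$ cells from one residue class. So all cells of $U$ are wrong with probability at most $\pi_b^{|U|/5^D}$. Choosing $b$ with $\pi_b\le p_\Delta^{5^D}$ gives (3). ∎

### 3.7 Convergence of URSA

*Proof of Theorem 1.* For the first part, we choose the graph on which to work and the decoder as follows.

- **Case (a).** A graph of bounded degree and bounded treewidth has a partition into bags of bounded size whose bag graph is a forest (Ding and Oporowski, 1995). Such a partition can be found in polynomial time (Bodlaender et al., 2022). The forest has bounded degree. We merge the bags and use Proposition 3.
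- **Case (b).** We work on the cell graph and use Proposition 5 followed by Proposition 4.
- **Case (c).** We work on $G$ and use Proposition 4 with $z^0=Y$.

In each case, some $\ell=O(\log(2n/\varepsilon))$ makes the decoder fail with probability at most $\varepsilon/2$ on every $x$ for which $t(x)$ is $\ell$-stable. Proposition 2, applied to the same graph, gives $\mathbf w_0$ for which the other inputs have probability at most $\varepsilon/2$. All running times are polynomial, since $2^{O(\ell)}=\mathrm{poly}(n/\varepsilon)$.

For the second part, put
$$\xi_{\mathbf w}=\Phi(X,t(X))-\Phi(X,f_{\mathbf w}(X)).$$
This is a mistake family, and Assumption 1 gives $\mathbb P(\xi_{\mathbf w}\ne0)=R(\mathbf w)$. We apply Proposition 1 with $\tau=\varepsilon$, so that $\alpha=\varepsilon/(30d^2)$.

By the first part, we can build a decoder that fails with probability at most $\alpha/4$. Replacing $t(X)$ by $\mathrm{Dec}(X,Y)$ then changes $\mathbb E\,\psi(\xi_{\mathbf w})$ by at most $\alpha/2$, for all $\mathbf w$ and $\psi$. Averages over fresh decoded examples supply the required estimates. ∎

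**Corollary 1.** *Fix any invertible confusion matrix.*

1. *Structured linear classifiers on graphs of bounded degree and treewidth are properly learnable in polynomial time. This includes Viterbi taggers of any fixed order.*
2. *So are binary classifiers on grids with arbitrary site features and edge features $-\mathbf 1\{z_u\ne z_v\}\,\mathbf g_{uv}(x)$, where the $\mathbf g_{uv}(x)$ are nonnegative and supported on a known set $I$ of coordinates on which $\mathbf w^*\ge0$.*
3. *Under Assumptions 1 and 2, any polynomial-time learner from clean examples can be converted into a polynomial-time learner from noisy examples.*

*Proof.* In the first case, $f_{\mathbf w}$ is computed by dynamic programming.

In the second, it is computed by a minimum cut whenever $\mathbf w\ge0$ on $I$ (Greig et al., 1989). If $w_i<0$ for some $i\in I$, we set $\xi_{\mathbf w}=\mathbf e_i$ instead. Adding $\theta/(2\sqrt d)$ to the coordinates of $\mathbf w^*$ in $I$ and normalizing shows that this is still a mistake family, with margin $\theta/(4\sqrt d)$.

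In the third, suppose the clean learner uses $m$ examples. With a decoder of failure probability $\delta/m$, all $m$ decoded examples are clean except with probability $\delta$. ∎

## 4. Limits on Complete Graphs

URSA uses the data only through averages of bounded functions of one noisy example. It is therefore a *statistical query* algorithm (Kearns, 1998). Such an algorithm submits functions $\psi(x,y)\in[-1,1]$ and receives their expectations up to a tolerance.

With clean labels and an inference oracle, Proposition 1 learns on every graph, using polynomially many queries of inverse polynomial tolerance. With noisy labels, no statistical query algorithm does so.

**Theorem 2.** *Let $Q=2$, and let each label be flipped with a fixed probability $\eta\in(0,1/2)$. On the complete graph with $n$ sites, there is a feature map with only site and edge terms, with $d=O(n)$, for which the following holds at some margin $\theta=2^{-O(n)}$. Suppose a statistical query algorithm achieves risk at most $1/2$ with probability at least $1/2$ whenever Assumption 1 holds. Then it needs $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$. This holds for arbitrary output hypotheses and unlimited computation.*

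Inference in this family is a subset-sum problem, but the lower bound does not rely on its difficulty. The learner may solve it for free, as in the second part of Theorem 1.

## 5. Conclusion

On sequences, bounded-degree trees and grids, invertible confusion noise does not change which structured linear classifiers are learnable in polynomial time. The confusion matrix needs to be inverted only on logarithmically many sites at a time, and decoding removes the rest of the noise.

Three questions remain open. The degree of our polynomial depends on $Q$ and $C$, and we do not know whether it can be made absolute. We do not cover strong noise on general bounded-degree graphs, such as expanders. Finally, trees of unbounded degree fall outside both Theorem 1 and Theorem 2.

## Appendix A. Proof of Theorem 2

We use the pairwise correlation method of Blum et al. (1994). The notation is local to this appendix, and $n$ is large.

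**Construction.** Put
$$\rho=\eta^2+(1-\eta)^2\in(\tfrac12,1),\qquad A=4^n,\qquad M=\lceil A\rho^{n/2}\rceil,\qquad k=4n.$$
The secret is $s\in\{0,1\}^k$. Draw $t\in\{0,1\}^n$, $a\in\{-A,\dots,A\}^n$ and $r\in\{1,\dots,M\}^k$ uniformly and independently. The input is $x=(a,r,b)$, where
$$b=\langle a,t\rangle-\langle s,r\rangle .$$
The value $b$ lies in a fixed interval of at most $3nA$ integers. Before normalization, the features and weights are
$$\Phi(x,z)=\big(2\langle a,z\rangle\,r,\ \ 2b\langle a,z\rangle-\langle a,z\rangle^2\big),\qquad\mathbf w^*=(s,1).$$

The features are quadratic in $z$, and the score of $z$ is $\langle a,t\rangle^2-\langle a,z-t\rangle^2$. Except with probability $2^n/(2A+1)\le2^{-n}$, the labelling $t$ is the unique maximizer, with a gap of at least $1$. Conditioning on this event and normalizing gives Assumption 1 with $\theta=2^{-O(n)}$.

Let $P_s$ be the unconditioned law of $(x,Y)$. The conditioning changes it by at most $2^{-n}$ in total variation. Let $P_\circ$ be the law obtained by setting $b=\langle a,t\rangle-i$ instead, with $i$ independent and uniform in $\{1,\dots,M\}$.

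**Correlations.** Let $p$ be the conditional mass function of $\langle a,t\rangle$ given $(a,Y)$, and set
$$f_s=p(b+\langle s,r\rangle)-\mathbb E_i\,p(b+i).$$
Define the inner product $[f,g]=\mathbb E_{a,r,Y}\sum_bfg$. Every query $\psi$ satisfies
$$\mathbb E_{P_s}\psi-\mathbb E_{P_\circ}\psi=[\psi,f_s],\qquad[\psi,\psi]\le3nA .$$
Also, $[f_s,f_s]\le2$.

Let $t,t'$ be independent draws from the posterior of $t$ given $Y$, and put $\Gamma(h)=\mathbb P(\langle a,t-t'\rangle=h)$. With $i'$ an independent copy of $i$, expanding the product gives
$$[f_s,f_{s'}]=\mathbb E\,\Gamma(\langle s-s',r\rangle)-\mathbb E\,\Gamma(\langle s,r\rangle-i)-\mathbb E\,\Gamma(\langle s',r\rangle-i)+\mathbb E\,\Gamma(i-i').$$
For $s\ne s'$, each of the four arguments has absolute value at most $kM\le A$, and each vanishes with probability at most $1/M$.

Since $\mathbb P(t=t')=\rho^n$, we can write $\Gamma(h)=\rho^n\mathbf 1\{h=0\}+\Gamma'(h)$, where $\Gamma'$ collects the pairs $t\ne t'$. For such a pair, $\langle a,t-t'\rangle$ is a uniform variable on $\{-A,\dots,A\}$ plus an independent variable $Z$. Either $Z=0$, or all point masses of $Z$ are at most $1/(2A+1)$. The mass of the sum at $h$ is $\mathbb P(|h-Z|\le A)/(2A+1)$. Consequently,
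$$|\Gamma'(h)-\Gamma'(0)|\le kM/A^2\qquad\text{for }|h|\le kM.$$
The four copies of $\Gamma'(0)$ cancel, so for $s\ne s'$,
$$|[f_s,f_{s'}]|\le\frac{2\rho^n}{M}+\frac{4kM}{A^2}\le\frac{10k\rho^{n/2}}{A}.$$

Bound the top eigenvalue of the Gram matrix of the $f_s$ by its largest absolute row sum. For uniform $s$, this yields
$$\mathbb E_s\,[\psi,f_s]^2\le3nA\Big(\frac{2}{2^k}+\frac{10k\rho^{n/2}}{A}\Big)=O(n^2\rho^{n/2}).$$

**The oracle.** Consider an algorithm that makes at most $\rho^{-n/8}$ queries, each of tolerance at least $\rho^{n/8}$. Fix its random choices and answer every query with $\mathbb E_{P_\circ}\psi$. By Markov's inequality, a given answer is invalid for a fraction $O(n^2\rho^{n/4})$ of the secrets, even after the conditioning. All answers are therefore valid for a fraction $1-o(1)$ of the secrets. The resulting hypothesis $g$ does not depend on $s$.

**No fixed hypothesis succeeds.** Let $\pi_r$ be the law of $\langle s,r\rangle$ modulo $M$ for uniform $s$. Two distinct secrets collide modulo $M$ with probability exactly $1/M$ over $r$. Hence $\mathbb E_r\sum_c(\pi_r(c)-1/M)^2\le2^{-k}$, and so
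$$\mathbb E_r\max_c\pi_r(c)\le1/M+2^{-k/2}\le2/M .$$

Fix $a$ and $r$. For each possible value of $b$, a correct prediction requires both $t=g(a,r,b)$ and $\langle s,r\rangle=\langle a,g(a,r,b)\rangle-b$. Since $t$ and $s$ are independent,
$$\mathbb E_s\,\mathbb P\big(g(x)=t\big)\le3nA\cdot2^{-n}\cdot\frac2M\le6n\,2^{-n/2}.$$
Thus $g$ has risk $1-o(1)$ for a fraction $1-o(1)$ of the secrets. Averaging over the algorithm's random choices gives a secret for which it succeeds with probability $o(1)$. ∎
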